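# Empirical decision fusion from training samples of limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion rule for $N$ detectors can be trained on Monte Carlo examples, but examples from a pseudorandom generator are not independent. We assume only that every $r$ of the $l$ examples are independent. For the family of all Boolean fusers, $r\ge2$, and $\epsilon,\delta<1/64$, the worst-case sample size for excess error $\epsilon$ and confidence $1-\delta$ is shown to be

$$\frac{2^N}{\epsilon^2}\Big[1+\big(2^{N\lfloor r/4\rfloor}\delta\big)^{-1/\lfloor r/2\rfloor}\Big],$$

up to factors depending only on $r$. For families of Vapnik–Chervonenkis (VC) dimension $d$, we find two thresholds for empirical estimation, in the worst case over $N$, the family, the distribution, and the generator. The expected excess error tends to zero if and only if $r\ge d+1$. It decays as $l^{-1/2}$, up to a logarithm, if and only if $r\ge 2d$. At $r=d+1$ its order is $l^{-1/(d+1)}$, up to a logarithm when $d\le2$. For $d+2\le r\le 2d-1$ we give upper and lower bounds whose exponents do not match.

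Subject terms: decision fusion; empirical estimation; pseudorandom generators; limited independence; sample size lower bounds.

## 1 Introduction

Rao and Iyengar [1] study the fusion of $N$ binary detectors from a training sample. Their Theorem 2.1 states that $2\epsilon^{-2}[2^N\ln2+\ln(2/\delta)]$ examples bring the empirically best Boolean fuser within $\epsilon$ of the optimum, with confidence $1-\delta$. They point to extensions based on the VC dimension and ask for lower bounds. They also propose training on simulated examples when the Bayesian rule is too costly, and caution that the value of this method depends on the pseudorandom number generator. Their guarantees, however, rely on fully independent examples.

In this paper we ask how far that assumption can be weakened. We model the generator by *$r$-wise independence*: all examples have the correct distribution, and any $r$ of them are independent. This is what results, for instance, when the $i$'th simulation is driven by the $i$'th value of a random polynomial of degree less than $r$ over a finite field [2]. Our lower bounds concern the worst generator with this property.

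Tail bounds for a single average under limited independence are classical [3,4]. Applied to each decision vector separately, they give the sample size $O(2^N\epsilon^{-2}\delta^{-1/\lfloor r/2\rfloor})$. We show that this is optimal for $r=2,3$ and not for larger $r$. Mulmuley [5] and Goodrich and Ramos [6] show that bounded independence suffices for geometric sampling. The closest sharp results concern partial sums of random signs, which correspond to one family of VC dimension 1. There, four-wise independence gives the usual maximal inequality [7], while three-wise independence can lose a logarithm [8]. Learning under other kinds of dependence is treated in Refs. 9 and 10. To our knowledge, neither the optimal sample size for Boolean fusers nor the thresholds $d+1$ and $2d$ for general $d$ have been obtained before.

Let $y\in\{0,1\}^N$ be the vector of detector outputs, which we call the *pattern*. Code the hypotheses $H_0,H_1$ as $h=-1,+1$, and let $(y,h)$ have distribution $P$. A fuser $f:\{0,1\}^N\to\{0,1\}$ declares $H_1$ when $f(y)=1$, so its error probability is

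$$I(f)=P(h=1)-E[hf(y)].$$

Let $f^*$ minimize $I$ over a family $\mathscr F$. Given examples $(y_1,h_1),\dots,(y_l,h_l)$, define the *gain* and its deviation by

$$\Gamma(f)=\sum_{i=1}^l h_if(y_i),\qquad X(f)=\Gamma(f)-E\Gamma(f).$$

A fuser $f_{\rm emp}\in\mathscr F$ minimizes the empirical error exactly when it maximizes $\Gamma$. Its *excess error* therefore satisfies

$$I(f_{\rm emp})-I(f^*)\le [X(f_{\rm emp})-X(f^*)]/l. \tag{1}$$

Let $\Delta(d,r,l)$ be the supremum of the expected excess error of $f_{\rm emp}$ over all $N$, all $\mathscr F$ of VC dimension at most $d$ (where $d\ge1$), all $P$, and all $r$-wise independent $l$-samples. Our bounds hold however ties are broken. They are collected in Table 1, in which the lower bounds $l^{-1/2}$ are the classical ones for independent samples. Throughout, $s=\lfloor r/2\rfloor$, and $c,C$ denote positive constants that depend only on $r$ and, where it appears, $d$.

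**Table 1** Bounds on $\Delta(d,r,l)$ for large $l$, up to constant factors.

| Independence | Lower bound | Upper bound |
|---|---|---|
| $r\le d$ | $1$ | $1$ |
| $r=d+1$ | $l^{-1/(d+1)}$ | $l^{-1/(d+1)}$, times $\ln l$ if $d\le2$ |
| $d+2\le r\le2d-1$ | larger of $l^{-\frac{r-d+3}{d+1}}$ and $l^{-\frac12}(l/\ln^2l)^{\frac1{2s}-\frac1{2d}}$ | $l^{-\frac{r-d}{r}}$, times $\ln l$ if $r=2d-1$ |
| $r=2d,\ 2d+1$ | $l^{-1/2}$ | $l^{-1/2}\ln l$ |
| $r\ge2d+2$ | $l^{-1/2}$ | $l^{-1/2}$ |

Section 2 treats Boolean fusers and proves the upper bounds of Table 1. The examples that give the lower bounds are in Sec. 3.

## 2 Fusion Rule Estimation

### 2.1 *Construction of Samples*

Our samples are obtained by *reading an array*. Take an array whose entries are $r$-wise independent and uniform on a finite set. Independently of it, draw $l$ independent uniform row indices. The $j$'th example that draws a given row receives the $j$'th entry of that row, or a fresh uniform value if the row is exhausted. Distinct examples read distinct entries, so the pairs (row, value) are $r$-wise independent and uniform. Applying independent copies of a random transformation to the examples preserves $r$-wise independence.

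For random signs $\sigma_i$, write $\sigma_A=\prod_{i\in A}\sigma_i$, and call $E\sigma_A$, for $1\le|A|\le r$, the *coefficients* of their law. The signs are uniform and $r$-wise independent exactly when all coefficients vanish. The next lemma lets us cancel small coefficients. Its proof by duality and hypercontractivity follows O'Donnell and Zhao [11].

**Lemma 2.1** There is $\eta=\eta(r)>0$ with the following property. If $|m|\le1/2$ and $\sum_{1\le|A|\le r}a_A^2\le\eta^2$, then some law on $\{\pm1\}^n$ satisfies $E\prod_{i\in A}(\sigma_i-m)=a_A$ for all $1\le|A|\le r$.

*Proof.* The attainable vectors form a compact convex set. If $a$ is outside it, separation gives a polynomial $p=\sum_Ab_A\prod_{i\in A}(\sigma_i-m)$ with $\sum b_A^2=1$ and $\max p<\eta$. Under independent signs of mean $m$, we have $Ep=0$ and $\|p\|_2\ge(3/4)^{r/2}$. Each sign takes each value with probability at least $1/4$, so hypercontractivity gives $\|p\|_4\le C\|p\|_2$ (Ref. 12, Chap. 10). By Hölder's inequality, $\|p\|_1\ge\|p\|_2^3/\|p\|_4^2\ge c$. Hence $\max p\ge\|p\|_1/2\ge c/2$, a contradiction for $\eta=c/2$. □

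### 2.2 *All Boolean Fusers*

**Theorem 2.1** Let $\mathscr F$ consist of all Boolean functions of $N$ variables. Let $r\ge2$ and $0<\epsilon,\delta<1/64$, and put

$$L=\frac{2^N}{\epsilon^2}\Big[1+\big(2^{N\lfloor r/4\rfloor}\delta\big)^{-1/s}\Big].$$

(i) If $l\ge CL$, then for every $P$ and every $r$-wise independent sample, the excess error of $f_{\rm emp}$ exceeds $\epsilon$ with probability less than $\delta$.

(ii) If any method of computing a fuser from $l$ examples has this guarantee, then $l\ge cL$.

*Proof.* Write $D=2^N$, so that $L=\epsilon^{-2}[D+(D^{\lceil s/2\rceil}/\delta)^{1/s}]$.

(i) Put $w_y=P(y)+1/D$. Let $V_i\in\mathbb R^D$ be the vector with coordinates $h_i1[y_i=y]/\sqrt{w_y}$, minus its mean. Then $\|V_i\|^2\le4D$, and $E\langle V_i,v\rangle^2\le\|v\|^2$ for every $v$. Let $T=\|\sum_iV_i\|^2/l$, so that $ET\le D$. Since $\sum_yw_y=2$, Eq. (1) and the Cauchy–Schwarz inequality bound the excess error by $\sqrt{2T/l}$.

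Suppose first that the examples are independent and $l\ge D$. Fix $2\le k\le s+1$. Given $V_i$, the variable $\langle V_i,\sum_{j\ne i}V_j\rangle$ is a sum of independent centered terms, each with variance and absolute value at most $4D$. By Bernstein's inequality its $L^k$ norm is at most $C\sqrt{lD}$. Resampling one example thus changes $T$ by at most $C\sqrt{D/l}$ in $L^k$. Burkholder's inequality for the Doob martingale of $T$ gives

$$\|T-ET\|_k\le C\sqrt D. \tag{2}$$

Let $\Psi=(T-ET)^s$ if $s$ is even, and $\Psi=T(T-ET)^{s-1}$ if $s$ is odd. In both cases $\Psi\ge0$, and Eq. (2) gives $E\Psi\le CD^{\lceil s/2\rceil}$. Now $\Psi$ is a sum of functions of at most $2s\le r$ examples each, so this bound also holds for $r$-wise independent samples.

If $l\epsilon^2\ge4D$, then $T>l\epsilon^2/2$ implies $\Psi\ge(l\epsilon^2/4)^s$. Markov's inequality bounds the failure probability by $CD^{\lceil s/2\rceil}/(l\epsilon^2)^s$, which proves (i).

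(ii) Independent samples are allowed, and for them every method needs $l\ge D/(320\epsilon^2)$ when $\epsilon,\delta<1/64$ (Ref. 13, Theorem 5.2). We may therefore assume this inequality. Put $b=16\epsilon$ and $\beta=b/(1-b)$. Let $U$ be the least even integer with $U\ge2l/D$, and let $\kappa=U\beta^2$. Then

$$1\le\kappa\le Cl\epsilon^2/D.$$

We define two laws on $D\times U$ arrays of signs. Under $Q_+$, independent uniform signs $\xi_y$ are drawn, and the entries are then independent, with mean $\beta\xi_y$ in row $y$. Under $Q_-$, the rows are independent and uniform among rows with sum zero. Offsetting a clustered law by an overly balanced one is a device familiar from lower bounds for hashing [14].

Under both laws, $E\sigma_A=0$ unless $A$ meets every row in an even number of entries. For such a set of size $2j\le2s$, the coefficient of $Q_+$ is $\beta^{2j}$. A balanced row has coefficient $(-1)^k\binom{U/2}{k}/\binom U{2k}$ on any $2k$ of its entries, so the coefficient of $Q_-$ has absolute value at most $CU^{-j}$. At most $CD^iU^{2j}$ of these sets meet exactly $i\le j$ rows.

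For a small constant $c_0$, set

$$\omega=c_0D^{-\lfloor s/2\rfloor}\kappa^{-s},\qquad 
\omega'=\begin{cases}0,&s\text{ even},\\ \omega\beta^{2s}(U-1)^s,&s\text{ odd}.\end{cases}$$

Note that $\omega'\le c_0D^{-\lfloor s/2\rfloor}$. The sets of type $(i,j)$ contribute at most

$$CD^i(\omega^2\kappa^{2j}+\omega'^2)\le Cc_0^2D^{\,i-2\lfloor s/2\rfloor}$$

to the sum of squared coefficients of $\omega Q_++\omega'Q_-$. This is at most $Cc_0^2$ unless $s$ is odd and $i=j=s$. In that case each coefficient equals $\omega\beta^{2s}-\omega'(U-1)^{-s}=0$.

For small $c_0$, Lemma 2.1 therefore gives a law $Q_0$ whose coefficients are $-2$ times those of $\omega Q_++\omega'Q_-$. Mix $Q_+$, $Q_-$, $Q_0$, and the uniform law with weights $\omega$, $\omega'$, $1/2$, and $1/2-\omega-\omega'$. The resulting array is $r$-wise independent.

Fix $v\in\{\pm1\}^D$ and read the array, taking the row as the pattern and the value as the label. Then, independently with probability $b$, replace each label $h_i$ by $v_{y_i}$. The sample is $r$-wise independent, with $y$ uniform and $E[h\mid y]=bv_y$. The excess error of a fuser is $b$ times the fraction of patterns on which its decision disagrees with $v$.

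Let $v$ be uniform, and condition on the component $Q_+$. For a fixed $y$, consider the event that $\xi_y=-v_y$ and row $y$ is drawn at most $U$ times. It has probability at least $1/4$. On this event the labels at $y$ are independent with mean $bv_y+(1-b)\beta\xi_y=0$, so $v_y$ is uniform given the sample.

Every method thus has an expected disagreement fraction of at least $1/8$, and the fraction exceeds $1/16$ with probability at least $1/16$. Removing the conditioning, some $v$ gives excess error above $\epsilon$ with probability at least $\omega/16$. Hence

$$\delta\ge\omega/16\ge cD^{\lceil s/2\rceil}/(l\epsilon^2)^s.$$

Together with $l\ge D/(320\epsilon^2)$, this gives $l\ge cL$. □

With a large constant times $2^N/\epsilon^2$ independent examples, Ref. 1 gives a failure probability that is doubly exponentially small in $N$. Under $r$-wise independence, the best possible guarantee at that sample size is of order $2^{-N\lfloor r/4\rfloor}$. Its exponent improves only at every fourth value of $r$.

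### 2.3 *Families of Finite VC Dimension*

Restricted families are used to remove the factor $2^N$. For $\mathscr F$ of VC dimension at most $d$ we use three known facts, measuring distance by $P(f\ne g)$.

- (a) $\mathscr F$ has at most $(n+1)^d$ restrictions to any $n$ patterns (Sauer's lemma [13]).
- (b) A subfamily with pairwise distances greater than $\gamma\in(0,1]$ has at most $C\gamma^{-d}$ members (Haussler [15]).
- (c) Let $P_n$ be the empirical measure of $n\ge2$ independent patterns. With probability at least $1-n^{-r}$, all sets $A=\{f\ne g\}$ with $f,g\in\mathscr F$ satisfy $P(A)\le2P_n(A)+C(\ln n)/n$ and $P_n(A)\le2P(A)+C(\ln n)/n$. This follows from (a) and the relative deviation inequalities of Vapnik and Chervonenkis (Ref. 16, Theorem 5.1).

**Theorem 2.2** For $l\ge2$,

$$\Delta(d,r,l)\le\begin{cases}Cl^{d/r-1},&d<r\le2d-2,\\ Cl^{d/r-1}\ln l,&d<r\le2d,\\ Cl^{-1/2},&r\ge2d+2.\end{cases}$$

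Since $\Delta$ is nonincreasing in $r$, the bound for $r=2d$ also applies to $r=2d+1$.

*Proof.* We may assume $d<r\le2d+2$. We first reduce to a subfamily of polynomial size, so that the chaining argument needs only $O(\ln l)$ levels.

Put $n=l^{2r}$, and fix a sequence $S'$ of $n$ patterns for which the conclusion of (c) holds. Choose one representative for each restriction of $\mathscr F$ to $S'$, and let $\pi f$ be the representative of $f$. The representatives form a family $\mathscr F'$ of size at most $(n+1)^d$. Each set $A_f=\{f\ne\pi f\}$ has probability at most $C(\ln n)/n$.

Let $\rho$ be the probability that $r$ independent patterns all lie in a single set $A_f$. To bound it, draw a sequence $S$ of $n$ independent patterns. The trace of $A_f$ on $S$ is determined by the values of $f$ on $S$ and $S'$, so there are at most $(2n+1)^d$ traces. By (c), each contains at most $C\ln n$ terms of $S$, except with probability $n^{-r}$. Counting the $r$-subsets of terms that lie in a trace gives

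$$\binom nr\rho\le(2n+1)^d(C\ln n)^r+1.$$

Since $r>d$, it follows that $\rho\le Cn^{-1/2}=Cl^{-r}$.

Let $W$ be the largest number of training examples in any $A_f$. By $r$-wise independence, $E\binom Wr\le\binom lr\rho\le C$. Also $W\le r+\binom Wr$, so $EW\le C$ and

$$E\max_f|X(f)-X(\pi f)|\le C. \tag{3}$$

Now let $J=\lceil\log_2(n+1)\rceil$ and $\mathscr F_J=\mathscr F'$. For $0\le j<J$, let $\mathscr F_j$ be a maximal subset of $\mathscr F'$ with pairwise distances greater than $2^{-j}$. Then $|\mathscr F_0|=1$, and $|\mathscr F_j|\le C2^{jd}$ for all $j\le J$. For $j\ge1$, give each $f\in\mathscr F_j$ a parent $g\in\mathscr F_{j-1}$ within distance $2^{1-j}$.

The function $h[f(y)-g(y)]$ is the difference of the indicators of two events, each of probability at most $2^{1-j}$. With $m=2^{1-j}l$, level $j$ thus involves at most $C(l/m)^d$ events, whose sample counts $\nu$ have means $\mu\le m$. Let $B(m)$ be the expected maximum of $|\nu-\mu|$ over these events. Following parents up to $\mathscr F_0$ and using Eqs. (1) and (3), we get

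$$l\,E[I(f_{\rm emp})-I(f^*)]\le C+4\sum_{j=1}^JB(2^{1-j}l). \tag{4}$$

Every polynomial in $\nu$ of degree at most $r$ has its binomial expectation. We distinguish two ranges of $m$.

For $m<1$, use $E(\nu-r)_+^r\le E[\nu(\nu-1)\cdots(\nu-r+1)]\le m^r$. Bounding a maximum of $r$'th powers by their sum gives

$$B(m)\le r+1+Cl^{d/r}m^{1-d/r}.$$

As $J\le C\ln l$, these levels contribute at most $Cl^{d/r}$ to Eq. (4).

For $m\ge1$ we have $E|\nu-\mu|^r\le Cm^{\lceil r/2\rceil}$. For even $r$ this is the binomial moment bound. For odd $r$ it follows from $|\nu-\mu|^r\le(\nu+\mu)(\nu-\mu)^{r-1}$. Hence

$$B(m)\le Cl^{d/r}m^{(\lceil r/2\rceil-d)/r}.$$

The sum over the levels with $1\le m\le l$ is at most $Cl^{d/r}$ if $r\le2d-2$. It is at most $Cl^{d/r}\ln l$ if $r\le2d$, and at most $Cl^{1/2}$ if $r=2d+2$. □

## 3 Examples

The patterns below belong to finite sets, which we encode as vectors of detector outputs. Unused vectors have probability zero and are mapped to 0 by every fuser. The following lemma turns a large spurious gain into excess error.

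**Lemma 3.1** Let $t,p_0>0$. Let $\mathscr G$ have VC dimension at most $d$, with $E[hg(y)]\le t/(16l)$ for all $g\in\mathscr G$. Suppose that an $r$-wise independent sample satisfies $\max_g\Gamma(g)\ge t$ with probability at least $p_0$. Then $\Delta(d,r,l)\ge p_0t/(32l)$.

*Proof.* Add a new pattern $*$ on which $\mathscr G$ vanishes, and add its indicator to the family. The VC dimension remains at most $d$. Replace each example by $(*,+1)$, independently with probability $t/(8l)$.

The number $R$ of replacements is less than $t/2$ with probability at least $3/4$. So with probability at least $3p_0/4$, some $g\in\mathscr G$ has gain at least $t-R>R$, and then $f_{\rm emp}\in\mathscr G$. Every member of $\mathscr G$ has excess error at least $t/(8l)-t/(16l)$. □

### 3.1 *Polynomial Fusers*

For a prime $q$, take $\mathbb F_q^2$ as the set of patterns. Let $\mathscr P_d$ consist of the indicators of the graphs of polynomials of degree less than $d$. Any $d$ points of a graph determine it, so $\mathscr P_d$ has VC dimension at most $d$. We regard a random function $w:\mathbb F_q\to\mathbb F_q$ as an array with one entry per row. Reading it produces patterns in $\mathbb F_q^2$, and in this subsection all labels are $+1$.

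**Theorem 3.1**

(i) If $r\le d$, then $\Delta(d,r,l)\ge1/5$ for every $l$. The same bound holds for every method that selects a member of the family from the sample.

(ii) For large $l$, $\Delta(d,d+1,l)\ge cl^{-1/(d+1)}$.

(iii) If $r>d$ and $a=(r-d+3)/(d+1)<1/2$, then $\Delta(d,r,l)\ge cl^{-a}$ for large $l$.

*Proof.* (i) Use $\mathscr P_d$, and fix a polynomial $p$ of degree less than $d$. Read a uniformly random polynomial $w$ of degree less than $d$. Independently with probability $1/2$, replace each pattern $(x,z)$ by $(x,p(x))$. This sample is $d$-wise independent. The graph of $p$ is the best fuser, and every other member has excess error at least $\frac12[1-(d-1)/q]$.

Now let $p$ also be uniform. As $q\to\infty$ with $l$ fixed, the probability that $p\ne w$ and all rows drawn are distinct tends to 1. On this event, the joint law of $p$, $w$, and the sample is symmetric in $p$ and $w$. Any method therefore selects $p$ with conditional probability at most $1/2$. For some $p$, its expected excess error is at least $1/4-o(1)$.

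For (ii) and (iii), choose a prime $q\in[l,2l]$. Suppose each row is *marked* independently with probability $\tau\ge q^{-1/2}$. A given row is both marked and drawn with probability at least $\tau(1-e^{-1/2})>\tau/3$, and these events are pairwise negatively correlated. By Chebyshev's inequality,

$$\Pr[\text{at least }l\tau/4\text{ marked rows are drawn}]\to1. \tag{5}$$

Under uniform patterns, a subset of a graph has probability at most $1/q\le\tau/64$ for large $l$. The condition on the means in Lemma 3.1 therefore holds with $t=l\tau/4$.

(ii) Put $\tau=(q-1)^{-1/(d+1)}$, and generate $w$ by one of two equally likely procedures.

- A. Mark rows with probability $\tau$. On the marked rows let $w$ agree with a uniformly random polynomial of degree less than $d$. Elsewhere use independent uniform values.
- B. Let $w$ be a uniformly random polynomial of degree exactly $d$.

Fix $d+1$ rows. Let $\Lambda$ be the uniform law of their values, and let $\Lambda_0$ be the uniform law on the value vectors of polynomials of degree less than $d$. Under A the values are uniform unless all $d+1$ rows are marked, so their law is

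$$\Lambda+\tau^{d+1}(\Lambda_0-\Lambda).$$

Under B their law is

$$\frac{q\Lambda-\Lambda_0}{q-1}=\Lambda-\frac{\Lambda_0-\Lambda}{q-1}.$$

The average is $\Lambda$, so $w$ is $(d+1)$-wise independent. By Eq. (5), some member of $\mathscr P_d$ has gain at least $l\tau/4$ with probability at least $1/2-o(1)$. Lemma 3.1 applies.

(iii) Put $\tau=q^{-a}$. For each polynomial $p$ of degree less than $r$, independently mark rows with probability $\tau$, and let $G_p$ be the graph of $p$ over its marked rows.

Suppose the sets $G_p$ shatter $k=d+1$ points. These points lie in distinct rows. Moreover there are $k+1$ distinct polynomials whose sets contain, respectively, all $k$ points and each $d$ of them. Any $j\le r$ points in distinct rows lie on $q^{r-j}$ graphs. The probability that some $k$ points are shattered is thus at most

$$q^{2k}\cdot q^{r-k}\tau^k\cdot(q^{r-d}\tau^d)^k=q^{r-2k},$$

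which tends to zero because $a<1/2$ implies $r<2k$.

Read a uniformly random polynomial $w$ of degree less than $r$. By Eq. (5), $G_w$ contains at least $l\tau/4$ examples with probability $1-o(1)$, taken over both the family and the sample. Some fixed family therefore has VC dimension at most $d$ and achieves this gain with probability at least $1/2$. Lemma 3.1 again applies. □

### 3.2 *Hyperplane Fusers*

It remains to rule out the rate $l^{-1/2}$ for all $d+2\le r<2d$. Here the patterns are fully independent, and only the labels are dependent. The construction uses the classical moment problem, whose relevance to limited independence is developed in Ref. 17.

**Theorem 3.2** If $d+2\le r\le2d-1$, then for large $l$,

$$\Delta(d,r,l)\ge c\,l^{-1/2}\,(l/\ln^2l)^{\frac1{2s}-\frac1{2d}}.$$

Since $s<d$, this exceeds $l^{-1/2}$ by a power of $l$. It also covers the values $a\ge1/2$ of Table 1 that Theorem 3.1(iii) omits.

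*Proof.* The hypotheses give $d\ge3$ and $s\ge2$. The patterns are the $n=(q^{d+1}-1)/(q-1)$ points of the $d$-dimensional projective space over $\mathbb F_q$, and the fusers are the indicators of its $n$ hyperplanes. A shattered set is linearly independent and lies in a hyperplane, so the VC dimension is at most $d$.

Put $U=\lceil C_1\ln^2n\rceil$, with $C_1$ chosen below. Let $q$ be the least prime with $nU\ge2l$. Then $n$ is of order $l/\ln^2l$, and $u=l/n$ lies in $[cU,U/2]$.

*A vector with Gaussian moments.* A hyperplane has $k=(q^d-1)/(q-1)$ points, and two hyperplanes share $k'=k-q^{d-1}$ points. Since $k^2-nk'=k-k'$, the number $b=(k-\sqrt{k-k'})/n\in(0,1/q)$ solves $k'-2bk+b^2n=0$. Hence the vectors

$$\phi_\Pi=q^{-(d-1)/2}(1_\Pi-b\mathbf 1),$$

one for each hyperplane $\Pi$, form an orthonormal basis of $\mathbb R^n$.

Gauss–Hermite quadrature gives a symmetric law on $2s+1$ nodes, with positive weights, whose moments through degree $2s$ are standard normal. Add mass $1/n$ at each of $\pm\lambda$, where $\lambda=(c_1n)^{1/(2s)}$. For large $n$ this changes each moment of degree $0,\dots,2s$ by at most $2c_1$. Restore these moments by solving the Vandermonde system for the weights at the nodes. For a small constant $c_1$ the weights stay positive, and by uniqueness they stay symmetric. The resulting law has standard normal moments through degree $2s+1\ge r$.

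Let the variables $\zeta_\Pi$ be independent with this law, and put $G=\sum_\Pi\zeta_\Pi\phi_\Pi$. By orthogonality, $G$ has the mixed moments of a standard normal vector through degree $r$. For the monic Hermite polynomials $\mathrm{He}_j$ this gives

$$E\prod_y\mathrm{He}_{j_y}(G_y)=0\qquad\text{whenever }1\le\sum_yj_y\le r. \tag{6}$$

Each $G_y$ has variance 1 and is a sum of independent centered terms bounded by $\lambda q^{-(d-1)/2}\le1$. Bernstein's inequality yields

$$\Pr[|G_y|>x]\le2e^{-x^2/(2+x)}. \tag{7}$$

*Conversion to signs.* Put $\theta=c_2/\sqrt U$. Because $\mathrm{He}_j(0)^2\le j!$, the numbers $a_A=\theta^{|A|}\mathrm{He}_{|A|}(0)$, for $A\subset\{1,\dots,U\}$, satisfy the hypothesis of Lemma 2.1 when $c_2$ is small. For $|g|\le1/(2\theta)$, apply that lemma with $m=\theta g$. By the identity $\mathrm{He}_j(g)=\sum_i\binom jig^{j-i}\mathrm{He}_i(0)$, we obtain a law $K_g$ on $\{\pm1\}^U$ with

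$$E\sigma_A=\theta^{|A|}\mathrm{He}_{|A|}(g),\qquad |A|\le r.$$

In particular, its signs have mean $\theta g$ and pairwise covariance $-\theta^2$.

Call $G$ *good* if $\max_y|G_y|\le1/(2\theta)$. By Eq. (7), a large $C_1$ makes the probability that $G$ is not good at most $n^{-3r}$. Define a law $Q$ on $n\times U$ arrays as follows. If $G$ is good, draw the rows independently from the laws $K_{G_y}$. Otherwise use independent uniform signs.

We always have $|G_y|\le\lambda\sqrt n\le n$. By Eq. (6), every coefficient of $Q$ therefore has absolute value at most $Cn^r\cdot n^{-3r}$. There are at most $Cn^{2r}$ coefficients, so the sum of their squares tends to zero. Lemma 2.1 provides a law $Q'$ with the opposite coefficients, and $(Q+Q')/2$ is $r$-wise independent. Read this array, with the row as the pattern and the value as the label. Every fuser then has expected gain zero.

*The spurious gain.* Condition on the component $Q$. With probability at least $1-1/e-o(1)$, three events hold together:

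- $G$ is good;
- some hyperplane $\Pi$ has $\zeta_\Pi=\lambda$;
- $|\langle G,\mathbf 1\rangle|\le\sqrt{nq}$.

The last uses Chebyshev's inequality and $E\langle G,\mathbf 1\rangle^2=n$. Fix such $G$ and $\Pi$. For large $q$,

$$\sum_{y\in\Pi}G_y=\lambda q^{(d-1)/2}+b\langle G,\mathbf 1\rangle\ge\lambda\sqrt k/2.$$

Let $M=\sum_i\theta G_{y_i}1_\Pi(y_i)$. Its terms are independent and bounded in absolute value by $1_\Pi(y_i)$. Hence

$$EM\ge\theta u\lambda\sqrt k/2\ge c\lambda\sqrt{uk},\qquad \operatorname{Var}M\le uk.$$

Except with probability $ne^{-U/6}=o(1)$, no row is drawn more than $U$ times. Given such patterns, $\Gamma(1_\Pi)$ has mean $M$ and variance at most $\sum_i1_\Pi(y_i)$, and this last sum has expectation $uk$. Since $\lambda\to\infty$, two applications of Chebyshev's inequality give $\Gamma(1_\Pi)\ge c\lambda\sqrt{uk}$ with conditional probability $1-o(1)$.

Finally, $uk$ is of order $l/q$, and $q$ is of order $n^{1/d}$. Lemma 3.1 gives

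$$\Delta(d,r,l)\ge c\lambda/\sqrt{lq}\ge c\,l^{-1/2}n^{\frac1{2s}-\frac1{2d}}.\qquad\square$$

## 4 Conclusions

We have examined how much independence the empirical estimation of a fuser requires. For the Boolean family of Ref. 1, the worst-case sample size is determined up to constants for each $r\ge2$, and empirical estimation attains it. For families of VC dimension $d$, guarantees that are uniform in the number of detectors have two thresholds. Convergence requires exactly $(d+1)$-wise independence, and the usual rate, up to a logarithm, requires exactly $2d$-wise independence. A $(2d+2)$-wise independent generator gives the same worst-case order of expected excess error as an independent sample.

Three questions remain open. The exact exponent is not determined for $d+2\le r\le2d-1$, and we have not settled the logarithmic factors at $r=2d-1,2d,2d+1$. In addition, the lower bounds of Sec. 3 for $r>d$ apply to empirical estimation only, so a different method could converge faster in that range.
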